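\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\mathrm d}

\title{Sharp Kullback--Leibler oracle inequalities for sparse aggregation in arbitrary generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse aggregation in a generalized linear model asks for an estimator, based on $n$ responses, whose Kullback--Leibler risk is close to that of the best combination of $p_0$ out of $p$ predictors. Existing bounds for general families depend on the curvature of the log-partition function or on the size of the design and the coefficients. We construct an exponentially weighted predictive density that satisfies an oracle inequality with leading constant one and remainder at most $52\min\{n,p_0\log(e^2np/p_0^2)\}$. The inequality holds for every one-parameter natural exponential family, every monotone link, every design and every law of independent responses. We also prove a version with high probability, and show that both remainders are minimax optimal in this generality. Under the same conditions, no Gibbs posterior on the coefficients can satisfy such a bound.
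\end{abstract}

\section{Introduction}

The aim of aggregation is to predict almost as well as the best member of a given class, without assuming that the class contains the truth \citep{nem,tsy}. For Gaussian regression the sparse version of the problem is well understood. Exponential weighted aggregation (EWA) gives oracle inequalities with leading constant one in expectation \citep{dt,rt}, and $Q$-aggregation gives them with high probability \citep{dai,bellec}.

Generalized linear models (GLMs) replace the Gaussian law by an exponential family $(f_\theta)$ with log-partition function $b$, and the squared error by the Kullback--Leibler (KL) divergence $\cK$. Let $P$ be the law of $n$ independent responses, let $X\in\R^{n\times p}$ be a fixed design, and let $\theta_\beta$ be the vector of natural parameters associated with $X\beta$. We look for an estimator $\hat f$ such that
\begin{equation}\label{eq:goal}
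\E\,\cK(P\|\hat f)\le C\inf_{\|\beta\|_0\le p_0}\cK(P\|\theta_\beta)+\text{remainder}.
\end{equation}
The infimum may be of order $n$, so the \emph{sharp} case $C=1$ is much stronger than any other.

Under two-sided bounds on $b''$, \citet{rig} obtained sharp inequalities for linear, convex and model selection aggregation. Under similar conditions, \citet{ag} proved \eqref{eq:goal} with $C=4/3$ and a remainder of order $p_0\log(ep/p_0)$. Our starting point is the paper of \citet{mai}. Its main theorem states that, if $P$ belongs to the family and $b''\le U$, a Gibbs posterior $\hat\rho$ satisfies
\begin{equation}\label{eq:mai}
\E\,\E_{\beta\sim\hat\rho}\,\cK(P\|\theta_\beta)\le\min_{\|\beta\|_0\le p_0}\cK(P\|\theta_\beta)
+\mathfrak C(U,a,B_1)\,p_0\log\frac{np\|X\|}{p_0}.
\end{equation}
Here $a$ is the dispersion and $B_1$ bounds the norm of the oracle coefficients. We show in Proposition~\ref{prop:proper} that, under these hypotheses alone, \eqref{eq:mai} cannot hold for any data-dependent law $\hat\rho$. One has to mix densities instead of drawing coefficients. The advantage of such improper estimators is familiar in logistic regression \citep{hkl,foster,mg}.

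Two lines of work avoid conditions on the curvature and the design. \citet{bc} treat all one-parameter exponential families with numerical constants, and \citet{chen} adds model selection. Their loss is the squared Hellinger distance, and their inequalities are not sharp: the leading constant of Baraud and Chen is $150$. For logistic regression in dimension $d$, \citet{qrz} obtain log-loss regret $O(d\log n)$ for every design known in advance, and \citet{cpz} bound the Shtarkov sum by $(en/d)^d$. Together with the chain rule for $\cK$, the latter bound gives a sharp inequality in expectation for binary responses. That argument is unavailable for Gaussian, Poisson or gamma responses, whose Shtarkov integral is infinite already when $n=p=1$.

We prove a sharp inequality for all families at once. For an exponentially weighted predictive density $\hat f$ and a design of rank $r$,
\[
\E\,\cK(P\|\hat f)\le\inf_{\|\beta\|_0\le p_0}\cK(P\|\theta_\beta)
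+52\min\Big\{p_0\log\frac{e^2np}{p_0^2},\ r\log\frac{en}{r}\Big\}.
\]
In comparison with \eqref{eq:mai}, the quantities $U$, $a$, $B_1$ and $\|X\|$ have disappeared. The link need not be canonical, and the responses need not follow the exponential family. When $p\ge n$, the remainder is at most a numerical multiple of the Gaussian rate $p_0\log(ep/p_0)$. A bound with probability $1-e^{-t}$ costs an additional term of order $t\log(en/t)$. We give matching lower bounds for both statements. To our knowledge, no sharp KL oracle inequality with constants independent of the family was known for fixed-design GLMs, even without sparsity.

Section~\ref{sec:setup} describes the problem and the estimator. Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them.

\section{Setup and notation}\label{sec:setup}

\subsection{Setup}

Let $\nu$ be a $\sigma$-finite measure on $\R$, let $a>0$, and let
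\[
f_\theta(y)=\exp\{(y\theta-b(\theta))/a\},\qquad\theta\in\Theta,
\]
be probability densities with respect to $\nu$, where $\Theta$ is an interval. The usual factor $e^{c(y,a)}$ is absorbed in $\nu$. The function $b$ is then convex and continuous on $\Theta$. We write $Q_\theta$ for the law with density $f_\theta$. The sample space is the interval
\[
\cY=\{y:\nu((-\infty,y])>0,\ \nu([y,\infty))>0\},
\]
whose complement is $\nu$-null.

We observe independent $Y_1,\dots,Y_n$ in $\cY$ with unknown laws $P_1,\dots,P_n$, and put $P=\bigotimes_iP_i$. The design $X$ is deterministic and has rank $r\ge1$. Given a monotone function $\gamma:I\to\Theta$ on a set $I\subseteq\R$, define
\[
\theta_\beta=\big(\gamma((X\beta)_i)\big)_{i\le n},\qquad
\cB(p_0)=\{\beta\in\R^p:\|\beta\|_0\le p_0,\ X\beta\in I^n\}.
\]
The canonical link corresponds to $\gamma(x)=x$. We suppose that $\cB(p)$ is nonempty. Every vector $X\beta$ is a combination of $r$ columns, so we only consider $1\le p_0\le r$. We write $[n]=\{1,\dots,n\}$.

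\subsection{Kullback--Leibler excess risk}

An estimator is a vector $\hat f=(\hat f_1,\dots,\hat f_n)$ of data-dependent densities, one for each design point. For such an estimator and for $\theta\in\Theta^n$, put
\[
\cK(P\|\hat f)=\sum_{i=1}^n\cK(P_i\|\hat f_i),\qquad
\cK(P\|\theta)=\sum_{i=1}^n\cK(P_i\|f_{\theta_i}).
\]
We compare $\cK(P\|\hat f)$ with the oracle risk
\[
\cK^*(p_0)=\inf_{\beta\in\cB(p_0)}\cK(P\|\theta_\beta).
\]
Their difference is the excess log-loss in predicting a new response at each design point. Our upper bounds are trivial when $\cK^*(p_0)=\infty$.

Any posterior $\hat\rho$ defines an estimator $\hat f_i=\E_{\beta\sim\hat\rho}f_{\theta_{\beta,i}}$, whose loss is at most $\E_{\beta\sim\hat\rho}\cK(P\|\theta_\beta)$ by convexity.

\subsection{A localized EWA approach}\label{sec:est}

\paragraph{Models and weights.}
A nonempty set $\cF\subseteq\R^n$ \emph{shatters} $J\subseteq[n]$ if, for some thresholds $(c_i)_{i\in J}$, the vectors $(\mathbf 1\{\theta_i\ge c_i\})_{i\in J}$ with $\theta\in\cF$ exhaust $\{0,1\}^J$. Its \emph{pseudo-dimension} is the largest size of a shattered set. It is standard that a subset of a $d$-dimensional linear space has pseudo-dimension at most $d$, and that applying a monotone map to each coordinate does not increase the pseudo-dimension.

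The construction takes countably many sets $\cF_j\subseteq\Theta^n$ of pseudo-dimension at most $d_j\in[n]$, and weights $\pi_j>0$ with sum one. For sparse aggregation we use:
\begin{itemize}
\item for each $S\subseteq[p]$ with $1\le|S|\le r$, the set of all $\theta_\beta$ with $\beta\in\cB(p)$ supported in $S$, with $d=|S|$ and $\pi=2^{-|S|}/\binom p{|S|}$;
\item the set of all $\theta_\beta$ with $\beta\in\cB(p)$, with $d=r$ and $\pi=2^{-r}$.
\end{itemize}
Empty sets are discarded and the remaining weights are renormalized, which can only increase them. There is one tuning parameter $k\in[1,n]$, and we put
\begin{equation}\label{eq:par}
\omega=\log(en/k)\ge1,\qquad \alpha=e^{-\omega},\qquad m=e^{3\omega}>20.
\end{equation}

\paragraph{Localization.}
Let $\bar f=\sup_{\theta\in\Theta}f_\theta$, and define on $\cY$
\[
\sigma(\ud y)=\bar f(y)\nu(\ud y),\qquad g_\theta=f_\theta/\bar f,\qquad \ell_\theta=-\log g_\theta\ge0.
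\]
Thus $g_\theta$ is the density of $Q_\theta$ with respect to $\sigma$, and $2\ell_\theta$ is the deviance. By Lemma~\ref{lem:scale} below, $\bar f$ is finite on $\cY$ and $\sigma$ is finite on compact subintervals. Fix $T:\cY\to\R$ with $T(y')-T(y)=\sigma((y,y'])$ for $y<y'$.

Draw $u_1,\dots,u_n$ uniformly on $[0,1]$, independently of each other and of the data, and set
\[
\kappa_i(y)=\lfloor T(y)/m+u_i\rfloor,\qquad
\delta_i(y)=|\kappa_i(y)-\kappa_i(Y_i)|,\qquad A_i=\{y:\delta_i(y)=0\}.
\]
So $A_i$ is the cell of a randomly shifted grid that contains $Y_i$. Each level set of $\kappa_i$ is an interval of $\sigma$-measure at most $m+1$, because $\sigma(\{y\})=\sup_\theta Q_\theta(\{y\})\le1$. Let $h_i$ be the probability density with respect to $\sigma$ that is proportional to $(1+\delta_i)^{-2}$. Since $\sum_{l\in\mathbb Z}(1+|l|)^{-2}<2.3$ and $2.3(m+1)\le em$,
\begin{equation}\label{eq:h}
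h_i\ge(em)^{-1}(1+\delta_i)^{-2}.
\end{equation}

\paragraph{Prior.}
Add to $A_i$ a point $*$ that represents its complement. Equip $\bar A_i=A_i\cup\{*\}$ with the measure that equals $\sigma$ on $A_i$ and gives mass one to $*$. For $\theta\in\Theta$, let $\varphi_{i,\theta}$ be the probability density on $\bar A_i$ that equals $g_\theta$ on $A_i$ and $1-Q_\theta(A_i)$ at $*$. On $\prod_i\bar A_i$, with the product measure, define
\[
E_j(z)=\sup_{\theta\in\cF_j}\prod_{i=1}^n\varphi_{i,\theta_i}(z_i),\qquad
Z_j=\int E_j,\qquad q=\sum_j\pi_j\frac{E_j}{Z_j}.
\]
We have $E_j\le1\le Z_j<\infty$. The density $q$ is a mixture of normalized maximum likelihood densities \citep{sht}. For $J\subseteq[n]$, let $q_J$ be its marginal on the coordinates in $J$, with $q_\emptyset=1$.

\paragraph{Exponential weights.}
We define densities $\hat g_1,\dots,\hat g_n$ with respect to $\sigma$ recursively. At step $i$, each subset $J\subseteq[i-1]$ of the earlier observations has the weight
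\[
w_J=\frac{q_J(Y_J)}{\prod_{l\in J}\hat g_l(Y_l)}>0.
\]
This is the exponential of the log-likelihood gain of $q$ over the earlier predictions on $J$. With $W_{i-1}=\sum_{J\subseteq[i-1]}w_J$, put
\begin{align}
\tilde g_i(z)&=\sum_{J\subseteq[i-1]}\frac{w_J}{W_{i-1}}\,\frac{q_{J\cup\{i\}}(Y_J,z)}{q_J(Y_J)},\qquad z\in\bar A_i,\label{eq:tilde}\\
\hat g_i&=(1-\alpha)\,\tilde g_i\mathbf 1_{A_i}+\big[\alpha+(1-\alpha)\tilde g_i(*)\big]h_i.\label{eq:hat}
\end{align}
Our estimator averages over the shifts, and is therefore not randomized:
\begin{equation}\label{eq:est}
\hat f_i=\bar f\cdot\E_u[\hat g_i].
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Assumptions}

We assume nothing beyond Section~\ref{sec:setup}. The first result explains why the estimator is allowed to leave the model. Both of its examples have the canonical link, $a=1$, $b''\le1$, $p=p_0=1$, responses from the family, and an oracle coefficient of absolute value at most $2$. They satisfy the hypotheses of \citet[Theorem~1]{mai} with $U=1$ and $B_1=4$.

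\begin{prop}\label{prop:proper}
\begin{enumerate}
\item[(i)] In logistic regression, for each $n\ge2$ there are a design with $1\le\|X\|\le n$ and two laws $P$ such that every data-dependent law $\hat\rho$ on $\R$ satisfies, for one of the two,
\[
\E\,\E_{\beta\sim\hat\rho}\,\cK(P\|\theta_\beta)-\cK^*(1)\ge n/150-1.
\]
\item[(ii)] Let $n=1$ and $X=x\ge1$. There is a family with $\Theta=\R$ and $b''\le1$ such that every data-dependent law $\hat\rho$ on $\Theta$ satisfies $\E\,\E_{\theta\sim\hat\rho}\,\cK(P\|\theta)\ge x/9-1$ for $P=Q_x$ or for $P=Q_{-x}$.
\end{enumerate}
\end{prop}

In both cases \eqref{eq:mai} would give a logarithmic bound. Part (i) rules out estimators of the form $\theta_{\hat\beta}$. Part (ii) shows that a bound valid for all families cannot be attained by any plug-in estimator $f_{\hat\theta}$, even in a well-specified model.

\subsection{Bounds in expectation}

Define
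\begin{align*}
\Delta(p_0)&=\min\Big\{p_0\log\frac{e^2np}{p_0^2},\ r\log\frac{en}r\Big\}\in[p_0,n],\\
R(p_0,k)&=\min\Big\{2p_0\log\frac{e^2np}{p_0^2}+9p_0\omega,\ 2r\log\frac{en}r+9r\omega\Big\}+41k.
\end{align*}

\begin{theorem}\label{thm:exp}
For every exponential family, monotone link, design and product law $P$, and every $k\in[1,n]$, the estimator \eqref{eq:est} satisfies
\[
\E\,\cK(P\|\hat f)\le\min_{1\le p_0\le r}\{\cK^*(p_0)+R(p_0,k)\}.
\]
In particular, the choice $k=\Delta(p_0)$ gives
\begin{equation}\label{eq:tuned}
\E\,\cK(P\|\hat f)\le\cK^*(p_0)+52\,\Delta(p_0),
\end{equation}
and the choice $k=1$ gives
\begin{equation}\label{eq:adapt}
\E\,\cK(P\|\hat f)\le\min_{1\le p_0\le r}\Big\{\cK^*(p_0)+11p_0\log\frac{e^2np}{p_0}\Big\}+41.
\end{equation}
\end{theorem}

\begin{rmk}
Inequality \eqref{eq:adapt} has the remainder of \eqref{eq:mai} with $\|X\|$ removed and with a numerical constant. It requires no knowledge of $p_0$. Its remainder has the order of $p_0\log(e^2np/p_0^2)$ whenever $p_0\le\max(n,p)^{1-\eta}$ for a fixed $\eta>0$. To reach $\Delta(p_0)$ in all regimes we let $k$ depend on $p_0$.
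\end{rmk}

\begin{cor}\label{cor:hd}
If $p\ge n$ and $k=\Delta(p_0)$, then $\E\,\cK(P\|\hat f)\le\cK^*(p_0)+104\,p_0\log(ep/p_0)$.
\end{cor}

The proof uses several known ideas. Risk bounds through sequential mixtures go back to \citet{barron} and \citet{catoni}. The sum over subsets in \eqref{eq:tilde} implements the midpoint losses of \citet{hzc} for a normalized maximum likelihood density. Our bound on $Z_j$ extends the logistic bound of \citet{cpz} and uses a counting lemma of \citet{hl}. Random shifts are a standard way to make rounding stable; see for instance \citet{ilps}. The step that makes these tools apply to all families is the localization. In the scale $T$, the distance between two responses is bounded by their deviances with numerical constants. We use this to show that conditioning on the cells $A_i$ costs only $O(k)$, whatever the law of the data.

The remainder in \eqref{eq:tuned} cannot be improved in general, even without misspecification.

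\begin{theorem}\label{thm:lowexp}
There is a numerical $c>0$ with the following property. In logistic regression, for all $3\le p_0\le\min(n,p)$ there is a design $X\in\R^{n\times p}$ such that, with $P_\beta=\bigotimes_iQ_{\theta_{\beta,i}}$,
\[
\inf_{\hat f}\sup_{\beta\in\cB(p_0)}\E_\beta\,\cK(P_\beta\|\hat f)\ge c\min\Big\{n,\ p_0\log\frac{e^2np}{p_0^2}\Big\}.
\]
\end{theorem}

\begin{rmk}
Optimality here refers to the worst case over families and designs. For a particular family, such as the Gaussian one, the term $p_0\log(en/p_0)$ can be avoided, which matters when $p$ is much smaller than $n$. We make no claim of computational efficiency.
\end{rmk}

\subsection{Bounds in high probability}

\begin{theorem}\label{thm:prob}
In the setting of Theorem~\ref{thm:exp}, for every $1\le p_0\le r$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\cK(P\|\hat f)\le\cK^*(p_0)+R(p_0,k)+22\,t\log\frac{en}k.
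\]
If $t\le n$ and $k=\max\{\Delta(p_0),t\}$, the right-hand side is at most
\[
\cK^*(p_0)+52\,\Delta(p_0)+63\,t\log\frac{en}t.
\]
\end{theorem}

With $k=1$, one estimator serves all sparsity and confidence levels. The logarithm that multiplies $t$ is necessary.

\begin{theorem}\label{thm:lowprob}
There is a numerical $c>0$ with the following property. In logistic regression, for all $3\le p_0\le\min(n,p)$ and $3\le t\le n$, there is a design $X\in\R^{n\times p}$ such that every estimator satisfies, for some $\beta\in\cB(p_0)$,
\[
P_\beta\Big(\cK(P_\beta\|\hat f)\ge c\min\Big\{n,\ p_0\log\frac{e^2np}{p_0^2}\Big\}+c\,t\log\frac{en}t\Big)>e^{-t}.
\]
\end{theorem}

\begin{rmk}
The example that produces $t\log(en/t)$ has three columns, and its entries and coefficients are polynomially bounded in $n$. After rescaling, $\|\beta\|_2\le1$ and $\log\|X\|=O(\log n)$. For $t=\log n$ the lower bound is of order $\log^2n$. So the deviation term of order $t$ stated in \citet[Theorem~3]{mai} is not attainable under an upper bound on $b''$ alone, even by improper estimators.
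\end{rmk}

Theorems~\ref{thm:exp} and~\ref{thm:prob} follow from an exponential moment bound that is not specific to sparsity. It is a sharp KL counterpart, for fixed design, of the Hellinger bounds of \citet{bc} and \citet{chen}.

\begin{theorem}\label{thm:gen}
Construct $\hat f$ from any collection $(\cF_j,d_j,\pi_j)$ as in Section~\ref{sec:est}, and put
\[
R_j=2\log\frac1{\pi_j}+2d_j\log\frac{en}{d_j}+7.5\,d_j\omega+41k.
\]
For every product law $P$, every $j$ and every $\theta\in\cF_j$ with $\cK(P\|\theta)<\infty$,
\[
\E\exp\Big\{\frac{\cK(P\|\hat f)-\cK(P\|\theta)-R_j}{22\,\omega}\Big\}\le1.
\]
\end{theorem}

\subsection{Examples}

For binary responses each $\hat f_i$ is a nondegenerate Bernoulli law, so $\hat f=f_{\hat\theta}$ for some $\hat\theta\in\R^n$. Theorems~\ref{thm:exp} and~\ref{thm:prob} then bound the usual loss $\cK(P\|\hat\theta)$, for the logit, probit or any other monotone link. The success probabilities may be arbitrarily close to $0$ or $1$.

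For Poisson responses, $b''(\theta)=e^\theta$ is neither bounded nor bounded away from zero. Here $\sigma(\{y\})=y^ye^{-y}/y!$, so $T(y)\sim\sqrt{2y/\pi}$. For Gaussian responses $T$ is affine, and for gamma responses with known shape it is affine in $\log y$. In these cases the grid is regular, exactly or asymptotically, in the classical variance-stabilizing scale. The bounds hold with the same constants in all of them, and also for overdispersed or contaminated data.

\section{Proof}\label{sec:proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:scale}
The function $\bar f$ is finite on $\cY$. For $\theta\in\Theta$ and $y\le y'$ in $\cY$,
\begin{equation}\label{eq:scale}
\sigma([y,y'])\le2+2\max\{\ell_\theta(y),\ell_\theta(y')\}.
\end{equation}
Moreover, $\int\ell_\theta\,\ud Q<\infty$ for every law $Q$ with $\cK(Q\|f_\theta)<\infty$.
\end{lemma}

\begin{proof}
For $\theta'\ge\theta$, the ratio $f_{\theta'}/f_\theta$ is nondecreasing and has mean one under $Q_\theta$. Its value at $y$ is therefore at most $1/Q_\theta([y,\infty))$. For $\theta'\le\theta$ it is likewise at most $1/Q_\theta((-\infty,y])$. Hence
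\[
e^{\ell_\theta(y)}\le1/\min\{Q_\theta((-\infty,y]),\,Q_\theta([y,\infty))\}<\infty.
\]
If $y(v)$ is the $v$-quantile of $Q_\theta$, this gives $e^{\ell_\theta(y(v))}\le1/\min(v,1-v)$. Since $\ud\sigma=e^{\ell_\theta}\ud Q_\theta$, for $x\ge0$ we obtain
\[
\sigma(\{\ell_\theta\le x\})\le\int_0^1\min\Big\{e^x,\frac1{\min(v,1-v)}\Big\}\ud v
\le2\int_0^1\min\{e^x,1/v\}\,\ud v=2+2x.
\]
The function $\ell_\theta$ is a supremum of affine functions of $y$, so its sublevel sets are intervals. This proves \eqref{eq:scale}. The quantile bound also gives $\int e^{\ell_\theta/2}\ud Q_\theta\le2\sqrt2$. By the Donsker--Varadhan inequality, $\frac12\int\ell_\theta\,\ud Q\le\cK(Q\|f_\theta)+\log(2\sqrt2)$.
\end{proof}

\begin{lemma}[\citealp{hl}]\label{lem:count}
If $F\subseteq\prod_{i=1}^n\{0,\dots,N_i\}$ has pseudo-dimension at most $d$, then $|F|\le\sum_{J\subseteq[n],\,|J|\le d}\prod_{i\in J}N_i$.
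\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $F'$ be the projection of $F$ on the first $n-1$ coordinates. For $1\le c\le N_n$, let $F_c$ consist of the elements of $F'$ that have an extension in $F$ ending in $c$ and another ending in a smaller value. Then $|F|=|F'|+\sum_c|F_c|$. If $F_c$ shatters $J$, then $F$ shatters $J\cup\{n\}$. So $F_c$ is empty if $d=0$, and otherwise it is empty or has pseudo-dimension at most $d-1$. Apply the induction hypothesis to $F'$ and to each $F_c$.
\end{proof}

\begin{lemma}\label{lem:nml}
For every value of the data and the shifts, $Z_j\le(2m+2)^{d_j}(en/d_j)^{d_j}$.
\end{lemma}

\begin{proof}
Write $\varphi_\theta(z)=\prod_i\varphi_{i,\theta_i}(z_i)$. This is continuous in $\theta$, where Scheff\'e's lemma handles the coordinates equal to $*$. The supremum defining $E_j$ can thus be restricted to a countable dense subset of $\cF_j$. By monotone convergence it suffices to bound $\int\max_{\theta\in F}\varphi_\theta$ for finite $F\subseteq\cF_j$.

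Fix $i$, and let $t_0<\dots<t_L$ be the values of $\theta_i$ for $\theta\in F$. For each $y$, the map $t\mapsto g_t(y)$ is log-concave with values in $(0,1]$, so its total variation is at most $2$. The change in the mass of $*$ between two parameters is at most the $L^1$ distance on $A_i$. Therefore
\[
\sum_{l=1}^L\mathrm{TV}(\varphi_{i,t_{l-1}},\varphi_{i,t_l})
\le\int_{A_i}\sum_{l=1}^L|g_{t_l}-g_{t_{l-1}}|\,\ud\sigma\le2m+2.
\]
Construct a Markov chain $V_i(t_0),\dots,V_i(t_L)$ with marginal densities $\varphi_{i,t_l}$, in which consecutive terms are maximally coupled. The number $N_i$ of times it changes value satisfies $\E N_i\le2m+2$. Take the $n$ chains independent. Then $V(\theta)=(V_i(\theta_i))_i$ has density $\varphi_\theta$ for each $\theta\in F$.

Let $c_i(t)$ be the number of changes of the $i$th chain up to $t$. Given the chains, $V(\theta)$ is determined by $(c_i(\theta_i))_i$. The maps $c_i$ are nondecreasing, so these integer vectors form a set of pseudo-dimension at most $d_j$. Lemma~\ref{lem:count} and independence yield
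\[
\E\,\big|\{V(\theta):\theta\in F\}\big|\le\sum_{l=0}^{d_j}\binom nl(2m+2)^l\le(2m+2)^{d_j}(en/d_j)^{d_j}.
\]
Finally, partition $\prod_i\bar A_i$ into measurable sets $C_\theta$, $\theta\in F$, such that $\varphi_\theta$ attains the maximum on $C_\theta$. As these sets are disjoint,
\[
\int\max_{\theta\in F}\varphi_\theta=\E\sum_{\theta\in F}\mathbf 1\{V(\theta)\in C_\theta\}
\le\E\,\big|\{V(\theta):\theta\in F\}\big|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mid}
Let $B\ge1$ and $0<\tau\le1/(4B+2)$. For every $x\le B$,
\[
\Big(\frac{1+e^x}2\Big)^{-2\tau}\le1-\tau\max(x,-2).
\]
\end{lemma}

\begin{proof}
Put $v=\log((1+e^x)/2)\in(-\log2,B]$. First, $e^{-2\tau v}\le2^{2\tau}\le1+2\tau$. It remains to prove $e^{-2\tau v}\le1-\tau x$. We have
\[
2v-x=2v-\log(2e^v-1)=-\log\big(1-(1-e^{-v})^2\big).
\]
If $v\le0$, this is at least $(1-e^{-v})^2\ge v^2$. Since $e^w\le1+w+w^2$ for $w\le1$, and $4\tau\le1$,
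\[
e^{-2\tau v}\le1-\tau(2v-4\tau v^2)\le1-\tau x.
\]
On $[0,B]$, the derivative of $2v-\log(2e^v-1)$ is
\[
\frac{2(e^v-1)}{2(e^v-1)+1}\ge\frac{2v}{2v+1}\ge\frac{2v}{2B+1}.
\]
So for $v\ge0$ we have $2v-x\ge v^2/(2B+1)\ge2\tau v^2$, and $e^{-2\tau v}\le1-\tau(2v-2\tau v^2)\le1-\tau x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}

Fix $j$ and $\theta\in\cF_j$ with $\cK(P\|\theta)<\infty$. Expectations are over the data and the shifts. Put
\[
B=5\omega,\qquad\tau=\frac1{22\omega}\le\frac1{4B+2},\qquad
\Gamma=\log\frac1{\pi_j}+d_j\log\frac{en}{d_j}+3.75\,d_j\omega,
\]
and
\[
\rho_i=\frac{g_{\theta_i}}{\hat g_i},\qquad
\mathcal E_i=\int\log\rho_i\,\ud P_i,\qquad
M_i=\int\ell_{\theta_i}\,\ud P_i,\qquad
D_i=\int\delta_i\,\ud P_i.
\]
The numbers $M_i$ are deterministic, and finite by Lemma~\ref{lem:scale}. For $u$ uniform on $[0,1]$ we have $\E|\lfloor x+u\rfloor-\lfloor x'+u\rfloor|=|x-x'|$. With $Y_i'$ an independent copy of $Y_i$, \eqref{eq:scale} therefore gives
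\begin{equation}\label{eq:D}
\E D_i=\frac{\E|T(Y_i')-T(Y_i)|}m\le\frac{2+4M_i}m.
\end{equation}
Since $\hat g_i\ge\alpha h_i$ and $\alpha/(em)=e^{-4\omega-1}\ge e^{-B}$, \eqref{eq:h} gives
\begin{equation}\label{eq:ratio}
\log\rho_i\le B-\ell_{\theta_i}+2\log(1+\delta_i).
\end{equation}
In particular $\mathcal E_i$ is almost surely well defined, and $\cK(P_i\|\bar f\hat g_i)=\cK(P_i\|f_{\theta_i})+\mathcal E_i$.

\paragraph{Step 1: a pathwise bound.}
Split the subsets of $[i]$ according to whether they contain $i$. By \eqref{eq:tilde}, \eqref{eq:hat} and $Y_i\in A_i$,
\[
W_i=W_{i-1}\Big(1+\frac{\tilde g_i(Y_i)}{\hat g_i(Y_i)}\Big)
\le W_{i-1}\Big(1+\frac1{1-\alpha}\Big)\le2e^\alpha W_{i-1},
\]
where we used $\alpha\le1/2$. Also $W_0=1$.

We have $\log(2m+2)\le3\omega+\log2.1\le3.75\,\omega$. Lemma~\ref{lem:nml} then shows that $q\ge e^{-\Gamma}\prod_i\varphi_{i,\theta_i}$ everywhere. Integrating out the coordinates outside $J$ gives $w_J\ge e^{-\Gamma}\prod_{i\in J}\rho_i(Y_i)$. Summing over $J\subseteq[n]$ gives $W_n\ge e^{-\Gamma}\prod_i(1+\rho_i(Y_i))$. Hence
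\begin{equation}\label{eq:regret}
\prod_{i=1}^n\frac{1+\rho_i(Y_i)}2\le e^{\Gamma+n\alpha}.
\end{equation}

\paragraph{Step 2: the risk inside the cells.}
Let $\cG_0$ be generated by all the pairs $(u_l,\kappa_l(Y_l))$, $l\le n$, and let $\cG_i$ be generated by $\cG_0$ and $Y_1,\dots,Y_i$. The objects $A_l$, $\delta_l$, $h_l$ and $q$ are $\cG_0$-measurable, so the function $\rho_i$ is $\cG_{i-1}$-measurable. The pairs $(u_l,Y_l)$ are independent. Consequently $P_i(A_i)>0$ almost surely, and the law of $Y_i$ given $\cG_{i-1}$ is $P_i(\cdot\mid A_i)$. Define
\[
\chi_i=\int\max(\log\rho_i,-2)\,\ud P_i(\cdot\mid A_i)\ge-2.
\]
By \eqref{eq:ratio}, $\log\rho_i\le B$ on $A_i$. Lemma~\ref{lem:mid} gives
\[
\E\Big[e^{\tau\chi_i}\Big(\frac{1+\rho_i(Y_i)}2\Big)^{-2\tau}\,\Big|\,\cG_{i-1}\Big]\le e^{\tau\chi_i}(1-\tau\chi_i)\le1.
\]
The product over $i$ of the variables inside this expectation thus has conditional mean at most one given $\cG_0$. By \eqref{eq:regret},
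\begin{equation}\label{eq:inside}
\E\big[e^{\tau\sum_i\chi_i}\mid\cG_0\big]\le e^{2\tau(\Gamma+n\alpha)}.
\end{equation}

\paragraph{Step 3: removing the conditioning.}
Define
\[
\xi_i=\begin{cases}
13\,\omega\log(1+D_i)&\text{if }M_i\le15\omega,\\
7\omega-M_i+2\log(1+D_i)&\text{if }M_i>15\omega.
\end{cases}
\]
Each $\xi_i$ is a function of $(u_i,\kappa_i(Y_i))$. These variables are therefore independent and $\cG_0$-measurable. We claim that
\begin{equation}\label{eq:xi}
\mathcal E_i\le\chi_i+\xi_i,\qquad \tau^{-1}\log\E e^{\tau\xi_i}\le806\,e^{-3}k/n.
\end{equation}

Suppose first that $M_i\le15\omega$. Split the integral defining $\mathcal E_i$ over $A_i$ and its complement. By \eqref{eq:ratio}, Jensen's inequality and $\chi_i\ge-2$,
\begin{align*}
\mathcal E_i&\le P_i(A_i)\chi_i+BP_i(A_i^c)+2\log(1+D_i)\\
&\le\chi_i+(B+2)P_i(A_i^c)+2\log(1+D_i).
\end{align*}
Since $\delta_i\ge1$ outside $A_i$, we have $P_i(A_i^c)\le\min(1,D_i)\le1.5\log(1+D_i)$. As $1.5(B+2)+2\le13\omega$, the first part of \eqref{eq:xi} follows. Next, $13\omega\tau\le1$, so Jensen's inequality and \eqref{eq:D} give
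\[
\tau^{-1}\log\E e^{\tau\xi_i}\le13\omega\,\E D_i\le\frac{13\omega\cdot62\omega}{e^{3\omega}}
\le806\,e^{-2}e^{-\omega}=806\,e^{-3}k/n.
\]
Here we used $\omega e^{-\omega}\le e^{-1}$.

Suppose now that $M_i>15\omega$. Integrating \eqref{eq:ratio} over $\cY$ and using $\chi_i+2\ge0$ gives
\[
\mathcal E_i\le B-M_i+2\log(1+D_i)\le\chi_i+\xi_i.
\]
By Jensen's inequality, \eqref{eq:D} and $m>20$,
\[
\tau^{-1}\log\E e^{\tau\xi_i}\le7\omega-M_i+\frac{4+8M_i}{20}\le7.2\,\omega-0.6M_i<0.
\]
This proves \eqref{eq:xi}.

\paragraph{Step 4: conclusion.}
Condition on $\cG_0$, and then use \eqref{eq:inside}, \eqref{eq:xi} and the independence of the $\xi_i$. Since $n\alpha=k/e$,
\[
\tau^{-1}\log\E e^{\tau\sum_i\mathcal E_i}\le2\Gamma+(2e^{-1}+806e^{-3})k\le2\Gamma+41k=R_j.
\]
Convexity of the divergence gives $\cK(P\|\hat f)-\cK(P\|\theta)\le\E_u\sum_i\mathcal E_i$. Jensen's inequality for the exponential finishes the proof.\qed

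\subsection{Proofs of Theorems~\ref{thm:exp} and~\ref{thm:prob} and of Corollary~\ref{cor:hd}}

We may assume that $\cK^*(p_0)<\infty$. Each $\theta_\beta$ with $\beta\in\cB(p_0)$ belongs to a model indexed by a set $S$ of size $p_0$, and also to the full model. Use $\binom p{p_0}\le(ep/p_0)^{p_0}$ and $2\log2\le1.5\,\omega$. The smaller of the two corresponding values of $R_j$ is then at most $R(p_0,k)$. Apply Theorem~\ref{thm:gen} along a sequence of $\beta$ whose risks tend to $\cK^*(p_0)$. By Fatou's lemma,
\[
\E\exp\Big\{\frac{\cK(P\|\hat f)-\cK^*(p_0)-R(p_0,k)}{22\,\omega}\Big\}\le1.
\]
Jensen's inequality gives the first assertion of Theorem~\ref{thm:exp}, and Markov's inequality gives that of Theorem~\ref{thm:prob}.

Write $\Delta=\Delta(p_0)$ and suppose that $k\ge\Delta$. If $\Delta$ equals the first term in its definition, then $k\ge p_0$ and $p_0\omega\le p_0\log(en/p_0)\le\Delta$. Otherwise $k\ge r$ and $r\omega\le\Delta$. In both cases $R(p_0,k)\le11\Delta+41k$. Taking $k=\Delta$ proves \eqref{eq:tuned}. If $k=\max(\Delta,t)$ with $t\le n$, then $k\le\Delta+t\log(en/t)$ and $\omega\le\log(en/t)$, which completes Theorem~\ref{thm:prob}.

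For $k=1$ we have $\omega=\log(en)\le\log(e^2np/p_0)$, and \eqref{eq:adapt} follows. Finally, $p\ge n$ implies $\Delta\le2p_0\log(ep/p_0)$, which gives Corollary~\ref{cor:hd}.\qed

\subsection{Proofs of Theorems~\ref{thm:lowexp} and~\ref{thm:lowprob}}

The loss is nonnegative, so Theorem~\ref{thm:lowexp} follows from Theorem~\ref{thm:lowprob} with $t=3$. Put $\psi(x)=x\log(en/x)$. This function increases on $(0,n]$ and satisfies $\psi(x/32)\ge\psi(x)/32$. The rate in Theorem~\ref{thm:lowprob} is at most the sum of
\[
\min\{n,p_0\log(ep/p_0)\},\qquad\psi(p_0),\qquad\psi(t).
\]
It suffices to find a design for each of these three terms, since we may then choose the design for the largest one.

In each case we draw $\beta$ from a finite prior and bound the average probability. Unused rows and columns of $X$ are zero. Write $\hat\mu_i$ for the estimated probability that $Y_i=1$. We shall use the following consequence of Markov's inequality: if each of $G$ events has probability at least $\eta$, then at least $\eta G/2$ of them occur with probability at least $\eta/2$.

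\paragraph{The first term.}
Let $L=\min\{\lfloor n/p_0\rfloor,1+\lfloor\log_2(p/p_0)\rfloor\}$, so that
\[
p_0L\ge\tfrac12\min\{n,p_0\log(ep/p_0)\}.
\]
Take a block diagonal design with $p_0$ blocks. The columns of each block are the $2^{L-1}$ vectors of $\{-1,1\}^L$ with first entry $1$. On the first $p_0L$ rows, every sign vector equals $X\beta$ for some $\beta\in\cB(p_0)$. Draw this sign vector uniformly.

Given the data, each value of each sign has probability at least $1/(1+e)>1/4$. So, with probability at least $1/4$, the estimate $\hat\mu_i$ is at distance at least $e/(1+e)-1/2$ from the true mean. By Pinsker's inequality the $i$th loss then exceeds $1/10$. The total loss is therefore at least $p_0L/80$ with probability at least $1/8>e^{-t}$.

If $n<16$, the whole rate is at most $32$ and the proof is complete. Assume from now on that $n\ge16$.

\paragraph{The other two terms.}
Let $G,s\ge1$ be integers with $3G\le p_0$ and $N=\lfloor n/(Gs)\rfloor\ge16$. Take a block diagonal design with $G$ blocks. Each block has $N$ groups of $s$ rows, and the rows of group $l$ equal $(1,l,l^2)$. Independently in each block, draw $l_0$ uniformly from $[N]$, and choose the three coefficients so that the natural parameter in group $l$ is $-(l-l_0)^2\log(10n)$. The means $\mu_i$ equal $1/2$ in group $l_0$. Their sum over the other groups of the block is at most $1/10$.

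Fix a block and condition on the data outside it, which are independent of its index $l_0$ and of its responses. Consider the estimates returned when all responses in the block are zero. Let $\Sigma$ be their sum over the block and $\Sigma_l$ their sum over group $l$. At least half of the indices satisfy $\Sigma_l\le2\Sigma/N$. Hence, with probability at least $\frac12\cdot\frac9{10}\cdot2^{-s}\ge2^{-s-2}$, the index $l_0$ is one of these and all responses in the block are zero.

We bound the loss of the block on this event. It is infinite if $\Sigma_{l_0}=0$, so suppose otherwise. The inequality $x\log(x/y)\ge x-y$ shows that the Bernoulli divergence satisfies
\[
\mathrm{kl}(\mu,\hat\mu)\ge\mu\log(\mu/\hat\mu)-\mu+\hat\mu\ge\hat\mu/2-\mu\log2.
\]
Use the first bound and Jensen's inequality in group $l_0$, and the second bound in the other groups. The loss of the block is at least
\begin{align*}
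\frac s2\log\frac s{2\Sigma_{l_0}}-\frac s2+\frac\Sigma2-\frac1{10}
&\ge\frac s2\log\frac N4+\frac s2\Big(\frac\Sigma s-1-\log\frac\Sigma s\Big)-\frac1{10}\\
&\ge\frac s5\log N\ge\frac s{10}\log\frac{en}{Gs}.
\end{align*}
The last line uses $N\ge16$ and $en/(Gs)\le e(N+1)\le N^2$.

Take first $s=1$ and $G=\min\{\lfloor p_0/3\rfloor,\lfloor n/16\rfloor\}\ge p_0/32$. With probability at least $1/16>e^{-t}$, the event occurs in at least $G/16$ blocks, and the loss is at least $\psi(G)/160\ge\psi(p_0)/5120$.

Take next $G=1$ and $s=\min\{\lfloor t/3\rfloor,\lfloor n/16\rfloor\}\ge t/32$. With probability at least $2^{-s-2}\ge2^{-t}>e^{-t}$, the loss is at least $\psi(s)/10\ge\psi(t)/320$.\qed

\subsection{Proof of Proposition~\ref{prop:proper}}

(i) Put $N=n-1$, $X=(N,1,\dots,1)^\top$ and $b(\theta)=\log(1+e^\theta)$. Let $\E Y_i=7/8$ for $i\ge2$ and $\E Y_1=\mu\in\{3/4,7/8\}$. Up to a term that does not depend on $\beta$,
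\[
\cK(P\|\theta_\beta)=b(N\beta)+Nb(\beta)-N(\mu+7/8)\beta.
\]
The minimizer solves $b'(N\beta)+b'(\beta)=\mu+7/8$, so it lies in $(0,\log7]$.

Put $\Phi_c(\beta)=\max(-\beta,0)+b(\beta)-c\beta$. The displayed expression exceeds $N\Phi_{\mu-1/8}(\beta)$ by a number in $[0,\log2]$. For $1/2<c<1$, the minimum of $\Phi_c$ is the binary entropy $H(c)$. Since $\Phi_c$ is affine in $c$ and $H''\le-4$, the two excess risks of any $\beta$ have sum at least
\[
N\{2H(11/16)-H(5/8)-H(3/4)\}-2\log2\ge N/64-2\log2.
\]
Both excess risks are nonnegative, and the two laws of the data are at total variation distance $1/8$. Integrating against the minimum of the two laws shows that one of the expected excess risks is at least $\frac7{16}(N/64-2\log2)\ge n/150-1$.

(ii) Let $\nu$ give mass $1$ to $0$ and mass $e^{-x}$ to each of $\pm1$. Then $b(\theta)=\log(1+2e^{-x}\cosh\theta)\ge0$. We have $b''\le1$, because $b''$ is the variance of a variable in $[-1,1]$. Moreover $b(x)\le\log3$ and $b'(x)=(1-e^{-2x})/(2+e^{-2x})\ge1/3$. For every $\theta$,
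\[
\cK(Q_x\|f_\theta)+\cK(Q_{-x}\|f_\theta)=2b(\theta)-2b(x)+2xb'(x)\ge2x/3-2\log3.
\]
Under both laws, $Y_1=0$ with probability at least $1/3$. One of the two risks is therefore at least $\frac16(2x/3-2\log3)\ge x/9-1$.\qed

\end{document}
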